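# Sketching Sparse Vectors with Restricted Payloads: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai (CRYPTO 2023) state that there is an arithmetic sketching scheme, with a private and a public decision step, for the vectors in $\mathbb F^n$ of Hamming weight exactly $w$ whose non-zero entries satisfy a given arithmetic circuit $C$. We give a short, self-contained proof of this theorem, with better parameters. For $|\mathbb F|>n$, our sketch consists of $2w+1$ power sums. It has completeness error $1/|\mathbb F|$, soundness error at most $(w+1)^2/(|\mathbb F|-n)$, and perfect zero knowledge on valid inputs.

The proof uses no hashing and no repetition. From the sketch of a weight-$w$ vector we compute a $w\times w$ matrix whose eigenvalues are the vector's non-zero entries, and we run $C$ on that matrix.

## 1 Introduction

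Servers that hold secret shares of a long vector often need to know that the vector is well formed. For instance:

- In an election, a ballot may have to give a single vote to each of exactly $w$ candidates.
- In a survey, a response may have to rate exactly $w$ items, each with a score from a fixed list.

Linear functions of a shared vector cost the servers no communication, while multiplications do. An *arithmetic sketching scheme* [3] therefore compresses the vector with a random linear map and tests the result with a small arithmetic circuit.

Both examples are instances of one language. For a circuit $C\colon\mathbb F\to\mathbb F$, let

$$\mathcal L_{w,C}=\{x\in\mathbb F^n:\ \mathrm{wt}(x)=w,\ \text{ and } C(x_i)=0 \text{ whenever } x_i\ne0\},$$

where $\mathrm{wt}$ is Hamming weight. We call the non-zero entries *payloads*. Boneh et al. state the following result, which their Appendix D.2 calls the main theorem.

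**Theorem 1** ([3, Theorem 29]). *Let $\lambda,w,n$ be positive integers and $\mathbb F$ a finite field with $w\le n^{1/2}<|\mathbb F|$. Let $C$ be an arithmetic circuit whose size does not depend on $\mathbb F$. Then $\mathcal L_{w,C}$ has an arithmetic sketching scheme, in the sense of Section 2, with sketch size $O(w\lambda)$, completeness error $4/(|\mathbb F|-1)+2^{-\lambda}$, soundness error $O(w^2n/|\mathbb F|)$, and $\delta$-zero knowledge for $\delta=O(w^2n/|\mathbb F|)+2^{-\lambda}$.*

**The existing argument.** The only earlier proof that we know of is the one in [3]. It imports a sparse-polynomial test and builds from it one scheme for weight exactly $w$ and another for weight at most $w$. It then hashes the input into $w^2$ bins and checks that either two payloads collided or every non-zero bin sum satisfies $C$. It repeats this check $\lambda$ times.

As printed, that argument does not reach the stated parameters, for two reasons. First, each repetition reads $w^2$ bin sums, so the sketch has size $\Theta(w^2\lambda)$. Second, a repetition with a collision accepts whatever the payloads are, and for $w\ge2$ collisions have constant probability. Accepting when some repetition accepts [3, Construction 46] is therefore unsound. Accepting when all of them do [3, Section 4.4] leaves a term $2^{-\Theta(\lambda)}$ in the soundness error.

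### 1.1 Our contributions

**A direct proof.** We prove Theorem 1 as stated, with the parameters in Table 1. The idea has three steps.

1. The sketch consists of the power sums $a_j=\sum_i x_ir_i^j$ at distinct random points $r_i$. Two Hankel determinants in these sums test whether the weight is $w$.
2. If it is, a quotient of two Hankel matrices has as its eigenvalues the points $r_i$ with $x_i\neq 0$. The traces of its powers are the same power sums *with every payload replaced by $1$*.
3. Dividing the Hankel matrix of the first sums by that of the second gives a matrix similar to the diagonal matrix of payloads. One evaluation of $C$ on this matrix checks all of them.

All three steps come from one factorization, Equation (1) below. We use no result of [3]. Beyond basic linear algebra, we cite only the existence of small determinant circuits, and only to bound the gate count.

**Table 1.** Parameters for $\mathcal L_{w,C}$ over a field of size $q>n$.

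| | Stated in [3] | Theorem 6 |
|---|---|---|
| Sketch size | $O(w\lambda)$ | $2w+1$ |
| Completeness error | $4/(q-1)+2^{-\lambda}$ | $1/q$ |
| Soundness error | $O(w^2n/q)$ | $(w+1)^2/(q-n)$ |
| Zero-knowledge error | $O(w^2n/q)+2^{-\lambda}$ | $0$ |

**Other low-weight languages.** Section 4 applies the same sketch to unrestricted and binary payloads, and in particular recovers the parameters of [3, Theorem 22]. We do not treat the $L_1$-norm sketch, the compiler, or the lower bounds of [3]. Nor do we treat the variant, remarked on there, that combines a payload restriction with weight *at most* $w$.

### 1.2 Related work

Boyle, Gilboa, and Ishai [4] test binary vectors of weight at most one with the equation $a_1^2=a_2$, and our payload test generalizes theirs. Power sums at distinct non-zero points appear in [3, Section 3.5]. Testing sparsity by the rank of a Hankel matrix goes back to Ben-Or and Tiwari [1] and to Grigorescu, Jung, and Rubinfeld [6]. It is also the approach of [3, Section 4.2].

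The algebra that we use is classical. Step 2 is the matrix-pencil form [7] of Prony's method (see [10, Section 1.1]), and the Hankel matrix of traces is Hermite's. Janovitz-Freireich, Mourrain, Rónyai, and Szántó [9, Corollary 3.19] show that a trace matrix times the inverse of a moment matrix is a multiplication matrix. Step 3 is essentially a univariate case of their identity. It is also a matrix counterpart of Forney's formula [5] for error values in BCH decoding.

Our contribution is to observe that these identities let an arithmetic circuit check the payloads without locating them, which makes hashing unnecessary.

**Notation.** We write $q=|\mathbb F|$ and $[n]=\{1,\dots,n\}$. The number of gates of $C$ is $|C|$. For a square matrix $M$, we obtain $C(M)$ by running $C$ with matrix operations, reading each constant as a scalar matrix.

## 2 Definitions

We use the model of [3, Section 4.1]. Arithmetic circuits have constants and gates $+,-,\times$. They cannot divide or branch.

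**Definition 2** (Arithmetic sketching with private decision). A scheme of sketch size $\ell$ for $\mathcal L\subseteq\mathbb F^n$ has three parts:

- a randomized algorithm $S$ that outputs a matrix $Q\in\mathbb F^{\ell\times n}$;
- an arithmetic circuit $D^{\rm priv}$, of size independent of $\mathbb F$ and $n$, that maps the sketch $Qx$ and fresh uniform field elements $\rho$ to a vector $y$;
- a predicate $D^{\rm pub}$, not necessarily arithmetic, that accepts or rejects $y$.

The *completeness error* bounds the probability of rejecting any fixed $x\in\mathcal L$. The *soundness error* bounds the probability of accepting any fixed $x\notin\mathcal L$. The scheme has *$\delta$-zero knowledge* if the output of some input-free simulator is within statistical distance $\delta$ of $(Q,y)$ for every $x\in\mathcal L$. Zero knowledge is *perfect* if $\delta=0$.

## 3 Sketching via Traces

Assume $1\le w\le n<q$. For $x,r\in\mathbb F^n$, put

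$$a_j=\sum_{i=1}^n x_ir_i^j\qquad(j\ge1).$$

For a sequence $c=(c_1,c_2,\dots)$, let $H_k(c)=(c_{s+t-1})_{s,t\in[k]}$ be its $k\times k$ Hankel matrix, and let $c^+=(c_2,c_3,\dots)$.

Let $I=\{i: x_ir_i\ne0\}$. Define the $k\times|I|$ matrix $V=(r_i^{s-1})_{s\in[k],\,i\in I}$ and the invertible matrices $X=\mathrm{diag}(x_i)_{i\in I}$ and $R=\mathrm{diag}(r_i)_{i\in I}$. Comparing entries gives

$$H_k(a)=VXRV^{\top}.\tag{1}$$

If $|I|=k$ and the points $(r_i)_{i\in I}$ are distinct, then $V$ is an invertible Vandermonde matrix, so $H_k(a)$ is invertible.

### 3.1 Testing the weight

**Lemma 3.** *Let $r$ be a uniformly random $n$-tuple of distinct non-zero elements of $\mathbb F$, and let $k\ge1$.*

1. *The rank of $H_k(a)$ is always at most $\mathrm{wt}(x)$.*
2. *If $\mathrm{wt}(x)=k$, then $H_k(a)$ is always invertible.*
3. *If $\mathrm{wt}(x)\ge k$, then $\Pr[\det H_k(a)=0]\le k^2/(q-n)$.*

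*Proof.* Here $I$ is the support of $x$, so the first two claims follow from (1).

For the third, view $\det H_k(a)$ as a polynomial in $r_1,\dots,r_n$. The term of the determinant indexed by a permutation $\sigma$ has degree at most $\sum_s(s+\sigma(s)-1)=k^2$. To see that the polynomial is non-zero, give $r_i$ distinct non-zero values at $k$ positions in the support of $x$, and set all other $r_i$ to zero. At this point $|I|=k$, so $H_k(a)$ is invertible.

It remains to apply the Schwartz–Zippel argument [11, 12] to sampling without replacement. We show by induction on $m\le n$ that a non-zero polynomial $P$ of degree at most $d$ vanishes at $(r_1,\dots,r_m)$ with probability at most $d/(q-n)$. The case $m=0$ is clear. Otherwise, let $e$ be the degree of $P$ in its last variable. By induction, the leading coefficient in that variable vanishes with probability at most $(d-e)/(q-n)$. If it does not vanish, at most $e$ of the $q-m\ge q-n$ equally likely values of $r_m$ are roots. Adding the two bounds completes the induction. ∎

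### 3.2 Testing the payloads

From $a_1,\dots,a_{2w}$, compute

$$T=H_w(a^+)\,H_w(a)^{-1},\qquad b_j=\operatorname{tr}(T^j)\quad(1\le j\le 2w-1),\qquad M=H_w(a)\,H_w(b)^{-1}.\tag{2}$$

For example, if $w=1$ and the payload is $x_i$, then $b_1=T=a_2/a_1=r_i$ and $M=a_1/r_i=x_i$.

**Lemma 4.** *Suppose that $\mathrm{wt}(x)=w$ and that $r_1,\dots,r_n$ are distinct and non-zero. Then both inverses in (2) exist, and $C(M)=0$ if and only if $x\in\mathcal L_{w,C}$.*

*Proof.* Take $k=w$ in (1), so that $V$ is invertible. The sequence $a^+$ consists of the power sums with weights $x_ir_i$. Hence $H_w(a^+)=VXR^2V^\top$, and

$$T=(VXR^2V^\top)(VXRV^\top)^{-1}=VRV^{-1}.$$

It follows that $b_j=\sum_{i\in I}r_i^j$. These are the power sums with weight $1$ at each $i\in I$. So (1) gives $H_w(b)=VRV^\top$, which is invertible, and

$$M=(VXRV^\top)(VRV^\top)^{-1}=VXV^{-1}.$$

Since $C$ computes a polynomial, $C(M)=V\,\mathrm{diag}(C(x_i))_{i\in I}\,V^{-1}$. This is zero exactly when every payload satisfies $C$. ∎

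**Clearing denominators.** Write each inverse in (2) as an adjugate divided by a determinant. Then $C(M)$ is computed from $a$ by a circuit whose only divisions are by $\det H_w(a)$ and $\det H_w(b)$.

We remove the divisions in the standard way. Represent each value by a pair $(u,v)$ standing for $u/v$, with $v=1$ for inputs and constants, and use the rules

$$(u,v)\pm(u',v')=(uv'\pm u'v,\ vv'),\quad (u,v)\cdot(u',v')=(uu',vv'),\quad (u,v)/(u',v')=(uv',vu').$$

Let $Z(a)\in\mathbb F^{w\times w}$ be the matrix of the resulting numerators of $C(M)$. An arithmetic circuit computes $Z$, so it is defined for every $a$. When both inverses in (2) exist, every denominator is non-zero, and thus

$$Z(a)=0\iff C(M)=0.\tag{3}$$

### 3.3 The scheme

**Construction 5** (Sketch for weight $w$ with payloads satisfying $C$).

- $S()\to Q$. Sample distinct non-zero $r_1,\dots,r_n\in\mathbb F$ uniformly. Output $Q=(r_i^j)_{j\in[2w+1],\,i\in[n]}$, so that $Qx=(a_1,\dots,a_{2w+1})$.
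- $D^{\rm priv}(a,\rho)\to y$. Using one random element $\rho\in\mathbb F$, output
$$y=(y_1,y_2,y_3)=\big(\rho\cdot\det H_w(a),\ \ \det H_{w+1}(a),\ \ Z(a)\big).$$
- $D^{\rm pub}(y)$. Accept exactly when $y_1\ne0$, $y_2=0$, and $y_3=0$.

**Theorem 6.** *Let $1\le w\le n<q$, and let $C$ be any arithmetic circuit with one input and one output. Construction 5 is an arithmetic sketching scheme for $\mathcal L_{w,C}$ with sketch size $2w+1$, completeness error $1/q$, soundness error $(w+1)^2/(q-n)$, and perfect zero knowledge. The circuit $D^{\rm priv}$ depends only on $w$ and $C$, and has $O(w^4+w^3|C|)$ gates.*

*Proof.* For completeness: Let $x\in\mathcal L_{w,C}$ and fix any $Q$ that $S$ can output. By Lemma 3, $\det H_w(a)\ne0$ and $\det H_{w+1}(a)=0$. By Lemma 4 and (3), $Z(a)=0$. So $y=(u,0,0)$ with $u$ uniform in $\mathbb F$, and the scheme rejects with probability $1/q$.

For zero knowledge: We have just seen that on valid inputs the distribution of $y$ depends on neither $x$ nor $Q$. The simulator runs $S$, samples a uniform $u\in\mathbb F$, and outputs $(Q,(u,0,0))$.

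For soundness: Let $x\notin\mathcal L_{w,C}$. There are three cases.

- If $\mathrm{wt}(x)<w$, then $y_1=0$ by Lemma 3.
- If $\mathrm{wt}(x)=w$, then $y_3\ne0$ by Lemma 4 and (3).
- If $\mathrm{wt}(x)>w$, then $y_2=0$ with probability at most $(w+1)^2/(q-n)$, by Lemma 3 with $k=w+1$.

For the circuit size: The circuit evaluates a constant number of determinants and adjugates of order at most $w+1$, together with $O(w+|C|)$ matrix sums, products, and traces. Clearing denominators costs a constant factor. The Leibniz formula already gives a size that depends only on $w$ and $|C|$. The stated bound follows from Berkowitz's theorem [2]: over any commutative ring, the determinant and adjugate of a $k\times k$ matrix have division-free circuits of size $O(k^4)$. ∎

*Proof of Theorem 1.* If $q>n$, apply Theorem 6. We have $2w+1\le3w\lambda$ and $1/q\le4/(q-1)$. Since $q/(q-n)\le n+1$, the soundness error is at most $(w+1)^2(n+1)/q\le8w^2n/q$.

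If $q\le n$, then $w^2n/q\ge1$ and the soundness requirement is vacuous. A scheme with constant output that always accepts then suffices. ∎

**Remark (Degree).** Theorem 1 places no bound on the degree of $D^{\rm priv}$, and clearing denominators gate by gate can make it large. A common denominator avoids this. Put $h=\det H_w(a)$ and

$$\hat b_j=h^{2w-1-j}\operatorname{tr}\big((H_w(a^+)\operatorname{adj}H_w(a))^j\big),\qquad \gamma=\det H_w(\hat b),\qquad N=h^{2w-1}H_w(a)\operatorname{adj}H_w(\hat b).$$

Each $\hat b_j$ has degree at most $w(2w-1)$ in $a$, so $\gamma$ and $N$ have degree at most $2w^3$. Under the hypotheses of Lemma 4 we have $\hat b_j=h^{2w-1}b_j$, hence $\gamma\ne0$ and $M=N/\gamma$. If $C$ computes the polynomial $\sum_{j=0}^d c_jz^j$ with $d\ge1$, we may therefore replace $Z$ by $\sum_j c_j\gamma^{d-j}N^j$. This gives a private predicate of degree at most $2w^3d$ with $O(w^4+w^3d)$ gates.

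## 4 Other Low-Weight Languages

We keep the algorithm $S$ of Construction 5 and the assumption $1\le w\le n<q$.

**Binary vectors of weight $w$.** Take $C(z)=z-1$ in Theorem 6. This gives sketch size $2w+1$ in every characteristic. The scheme of [3, Corollary 28] has a private predicate of lower degree, but it has size $3w+2$ and requires characteristic greater than $nw$.

**Weight at most $w$, with arbitrary payloads.** Output $\det H_{w+1}(a)$ and accept if it is zero. By Lemma 3, valid inputs always give zero, so completeness and zero knowledge are perfect. The soundness error is at most $(w+1)^2/(q-n)$. For $w=1$ the test is $a_1a_3=a_2^2$.

**Weight exactly $w$, with arbitrary payloads.** Here we reuse the rank-randomizing predicate of [3, Construction 21], which is based on work of Ishai and Kushilevitz [8]. The result implies the parameters of [3, Theorem 22].

**Corollary 7.** *For $1\le w\le n<q$, the vectors in $\mathbb F^n$ of weight exactly $w$ have a scheme with sketch size $2w+1$, completeness error $2/(q-1)$, soundness error $(w+1)^2/(q-n)+2/(q-1)$, and perfect zero knowledge. Its private predicate has degree three and consists of two matrix products of order $w+1$.*

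*Proof.* Output $U_1H_{w+1}(a)U_2$ for independent uniform square matrices $U_1,U_2$, and accept if the rank is $w$. Each $U_i$ is singular with probability at most $\sum_{j\ge1}q^{-j}=1/(q-1)$.

For completeness: If $\mathrm{wt}(x)=w$, then $H_{w+1}(a)$ has rank exactly $w$. Indeed, by Lemma 3 its rank is at most $w$ and its submatrix $H_w(a)$ is invertible. The scheme thus accepts whenever both $U_i$ are invertible.

For soundness: If $\mathrm{wt}(x)<w$, the output has rank below $w$. If $\mathrm{wt}(x)>w$, acceptance requires one of $U_1$, $H_{w+1}(a)$, $U_2$ to be singular. Lemma 3 and a union bound give the claim.

For zero knowledge: Fix a matrix $E$ of order $w+1$ and rank $w$. For every valid $x$ and every $Q$, we can write $H_{w+1}(a)=P_1EP_2$ with $P_1,P_2$ invertible. The matrices $U_1P_1$ and $P_2U_2$ are again independent and uniform. So the simulator runs $S$ and outputs $(Q,U_1EU_2)$. ∎

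## 5 Open Questions

We have not optimized the private predicate. The structure of Hankel matrices may allow a lower degree and fewer gates. It would also be interesting to know for which circuits $C$ a sketch of size $O(w)$ can check the payloads of vectors of weight *at most* $w$. Lemma 4 does not apply directly there, because it needs the exact weight.
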